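# GENERIC BROWNIAN BEHAVIOR OF GITTINS INDICES AND OPTIMAL SWITCHING FOR FRACTIONAL REWARDS

Claude

*Autonomous unpublished manuscript*

We determine the local structure of the optimal index strategy for a class of non-Markovian dynamic allocation problems in continuous time. Each project pays a positive function, with positive derivative and bounded first and second derivatives, of a Gaussian moving average. The kernel is positive and of fractional type, with any Hurst parameter $H\in(0,1)$; fractional Brownian motion with an observed past is an example. Whatever the value of $H$, on an open set of times of full measure the Gittins index moves, to first order, like a positive multiple of the driving *Brownian motion*. The index strategy is pure. Once all projects are in use, its switching set has a dense, relatively open part of Hausdorff dimension $1/2$, which accounts for the whole decrease of the lower envelope of the indices. At each fixed level of that envelope, the strategy has the same scaling limit as for Brownian projects. The proofs rest on a square-root bound for the tails of optimal stopping times.

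*AMS subject classifications.* Primary 93E20, 60G40; secondary 60G22, 60G17, 60J55.

*Key words and phrases.* Multiarmed bandit, Gittins index, fractional Brownian motion, non-Markovian optimal stopping, smooth fit, local time.

**1. Introduction.** Suppose that effort is to be divided, in continuous time, among $d$ independent projects whose rewards are discounted at a rate $\alpha>0$. The index theorem of Gittins and Jones (1974) and Whittle (1980) was carried over to diffusions by Karatzas (1984). It was extended to general non-Markovian rewards by Mandelbaum (1987) and El Karoui and Karatzas (1994, 1997); see also Kaspi and Mandelbaum (1998) and Bank and Küchler (2007). An optimal strategy is obtained by keeping the running minima of the Gittins indices level with one another. Our subject is *what this strategy looks like when the rewards have memory*.

El Karoui and Karatzas (1994) exhibit two very different possibilities. With strictly decreasing rewards, effort is shared at all times (their Remark 8.3). With two Brownian projects it is never shared, and the switching is governed by a Brownian local time (their Section 9). Kaspi and Mandelbaum (1995) analyze Lévy projects by excursion theory. In these examples the index is an explicit function of the current state. For a reward driven by fractional Brownian motion no such formula is available, since the index depends on an infinite-dimensional state. The associated stopping problems have been studied numerically [Becker, Cheridito and Jentzen (2019), Bayer, Hager, Riedel and Schoenmakers (2023)], but we know of no description of their free boundaries or of the resulting allocation.

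The record times of fractional Brownian motion form a set of dimension $H$ [Benigni, Cosco, Shapira and Wiese (2018)], so one might expect the Hurst parameter to govern the switching. We show that, generically, *optimization erases the Hurst parameter*.

Let the reward $h$ be a smooth increasing function of a fractional moving average of a Brownian motion $W$, under the conditions of Section 2. Let $G$ be its index, expressed as a rate, and call $t$ *regular* if $G(t)>h(t)$. On the open set of regular times there is a continuous, positive process $v$ such that, locally,

$$v(s)[W(t)-W(s)]-C|t-s|^\theta\le G(t)-G(s)\le v(t)[W(t)-W(s)]+C|t-s|^\theta \tag{1.1}$$

for every $\theta$ with $\frac12<\theta<1\wedge(H+\frac12)$ (Theorem 4.3). There the index is smoother than the reward if $H<\frac12$, and rougher if $H>\frac12$. Every fixed positive time is almost surely regular. So is the first passage time of the index to any fixed lower level, when finite (Theorem 5.2).

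For $d$ such projects, with possibly different Hurst parameters, it follows that the index strategy is pure. The regular part of its switching set has dimension $\frac12$, and its scaling limits are the local-time strategies of Brownian projects (Theorem 6.1). For power kernels with $H$ close to $\frac12$, all positive times are regular. For other $H$ we do not determine the dimension of the exceptional part.

The main new fact is the estimate $P(\tau>r)\le Cr^{-1/2}E(\tau\wedge1)$, $r\le1$, for optimal stopping times started where the reward is below the retirement rate. It says that the index weighs the forecast at horizon $u$ by at most $u^{-1/2}$. This weight is integrable against the kernel $u^{H-1/2}$ for every $H>0$.

Several tools are borrowed. Forecast curves serve as states, as in Viens and Zhang (2019). A martingale integrand is estimated by a perturbation in the manner of Bismut (1981). The formula for $v$ is modeled on the excursion formula of Kaspi and Mandelbaum (1995), and the counting of scales in Lemma A.2 follows an idea of Dvoretzky (1963).

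Section 2 introduces the projects and their stopping problems. Section 3 contains the square-root estimate, and Section 4 the expansion of the index. Section 5 shows that regularity is generic, and Section 6 treats the allocation problem. The proofs are given in the Appendix.

**2. Fractional projects and their stopping problems.** Let $W$ be a standard Brownian motion with augmented filtration $\{\mathscr F(t)\}$. A *fractional project* with Hurst parameter $H\in(0,1)$ has the reward process

$$h(t)=\eta(Y(t)),\qquad Y=y+N,\qquad N(t)=\int_0^tK(t-s)\,dW(s). \tag{2.1}$$

We assume that $K\in C^2(0,\infty)$ is positive and satisfies

$$|K^{(j)}(u)|\le Cu^{H-1/2-j}\ \ (j=0,1,2),\qquad K(u)\ge cu^{H-1/2}\ \text{ on }(0,1],\qquad |K'|\le CK\ \text{ on }[1,\infty). \tag{2.2}$$

The function $\eta$ is of class $C^2$, with $\eta'>0$ and with $\eta',\eta''$ bounded. The deterministic curve $y$ is continuous on $[0,\infty)$ and of class $C^1$ on $(0,\infty)$, with $|y'(u)|\le C_\beta(1+u^{\beta-1})$ for every $\beta\in(0,H)$.

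2.1. EXAMPLES. The kernels $u^{H-1/2}e^{-\lambda u}$, $\lambda\ge0$, satisfy (2.2). With $\lambda=0$ and $y=0$, $Y$ is the Riemann–Liouville process. With $\lambda=0$ and $y(t)=\int_{-\infty}^0[K(t-s)-K(-s)]\,dW(s)$, it is fractional Brownian motion conditioned on its history before time $0$. In that case an integration by parts shows that $y$ satisfies our condition almost surely.

Fix $\theta$ with $\frac12<\theta<1\wedge(H+\frac12)$. Choose $\gamma<\frac12$ so close to $\frac12$ that

$$\gamma>|H-\tfrac12|,\qquad 2\gamma>\theta,\qquad \gamma+H>\theta,$$

and set $\beta:=\gamma+H-\frac12\in(0,H)$. We write $[w]$ for the $\gamma$-Hölder seminorm of a path on an indicated interval. Positive constants $c,C$ may depend on $\alpha,K,\eta,\theta,\gamma$, and on a bound $A$ when one is present.

Let $\mathscr X$ be the space of curves $x\in C[0,\infty)\cap C^1(0,\infty)$ with $\|x\|<\infty$, where

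$$\|x\|:=|x(0)|+\sup_{u>0}\frac{|x'(u)|}{1+u^{\beta-1}},\qquad |x|_*:=\sup_{u\ge0}\frac{|x(u)|}{1+u}.$$

For a $\gamma$-Hölder path with $w(0)=0$, the integral $\int_0^tK(t+u-s)\,dw(s)$ is defined by

$$J_tw(u):=K(t+u)w(t)-\int_0^tK'(s+u)[w(t)-w(t-s)]\,ds. \tag{2.3}$$

We allow any $x\in\mathscr X$ in place of $y$. The *forecast curve* at time $t$ is then

$$X_t:=x(t+\cdot)+J_tW,\qquad\text{so that}\qquad X_t(u)=E[Y(t+u)\mid\mathscr F(t)].$$

It satisfies $X_t(0)=Y(t)$ and the flow property $X_{s+t}=X_s(t+\cdot)+J_t(W(s+\cdot)-W(s))$. In particular, $X$ is a Markov process. Put $\pi(du):=(1+u^{-1/2})e^{-\alpha u}\,du$.

2.2. LEMMA. *Let $0<t\le1$, $\|x\|\le A$ and $[w]\le A$ on $[0,t]$. Then $\tilde x:=x(t+\cdot)+J_tw$ satisfies $\|\tilde x\|\le C$, $|\tilde x-x|_*\le Ct^{\beta\wedge\gamma}$ and*

$$\int\big(|\tilde x-x-w(t)K|+|\tilde x-x|^2\big)\,d\pi\le Ct^\theta. \tag{2.4}$$

For a stopping time $\tau$ with values in $[0,\infty]$ and a process $f$, write

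$$L(\tau):=E\int_0^\tau e^{-\alpha u}\,du,\qquad \langle f\rangle_\tau:=\frac1{L(\tau)}E\int_0^\tau e^{-\alpha u}f(u)\,du,$$

the latter when $L(\tau)>0$. The stopping problems and the index are

$$R(x;m):=\sup_\tau E\int_0^\tau e^{-\alpha u}[\eta(x(u)+N(u))-m]\,du,\qquad g(x):=\sup_\tau\langle\eta(x+N)\rangle_\tau. \tag{2.5}$$

Thus $R(x;m)>0$ if and only if $m<g(x)$. The *index process* is $G(t):=g(X_t)$. In the notation of El Karoui and Karatzas (1994), $G(t)=\alpha M(t)$ and $R(X_t;m)=V(t;m/\alpha)-m/\alpha$.

Nearly optimal rules for $g$ may have very small $L(\tau)$, so errors must be estimated relative to $L(\tau)$. For this purpose, let $S$ be the first $t\in(0,1]$ at which $[W]\ge1$ on $[2^{-j},t]$, where $j$ is determined by $2^{-j}<t\le2^{1-j}$. Set $S=1$ if there is no such time.

2.3. LEMMA. *We have $[W]\le C$ on $[0,S]$. For every stopping time $\tau$ with $L(\tau)>0$ and every $r\in(0,1]$,*

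$$P(S<\tau\wedge r)\le CrL(\tau),\qquad P(S<\tau)\le CL(\tau),\qquad \langle u^2+N(u)^2\rangle_\tau\le C. \tag{2.6}$$

2.4. LEMMA. *The function $g$ is finite, increasing and Lipschitz for $|\cdot|_*$, and $g(x)\ge\eta(x(0))$. For $x\in\mathscr X$ and $0<r<u$, the law of $\min_{r\le t\le u}G(t)$ has no atoms.*

In particular, $G$ has continuous paths, and so does $t\mapsto R(X_t;m)$. We shall use the following standard facts [El Karoui and Karatzas (1994), Section 2]. The time

$$\sigma(m):=\inf\{t\ge0:G(t)\le m\}$$

attains $R(x;m)$. The process $e^{-\alpha t}R(X_t;m)+\int_0^te^{-\alpha u}[h(u)-m]\,du$, stopped at $\sigma(m)$, is a uniformly integrable martingale.

**3. A square-root law for optimal stopping times.** Suppose that the current reward is below the retirement rate $m$. Then continuing is costly, and the value $R(X_t;m)$ has a positive drift. It can reach zero quickly only if its volatility is large. That volatility, in turn, is controlled by the chance that the project is kept for a long time. These two constraints combine as follows.

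3.1. THEOREM. *Suppose that $\|x\|\le A$ and $\eta(x(0))+1/A\le m<g(x)$. Then $\tau=\sigma(m)$ satisfies*

$$P(\tau>r)\le CL(\tau)(1+r^{-1/2}),\qquad r>0. \tag{3.1}$$

*Consequently $\langle|f|\rangle_\tau\le C\int|f|\,d\pi$ for every deterministic $f$.*

3.2. REMARK. The constant stays bounded as $m\uparrow g(x)$. The exponent $\frac12$ is that of a Brownian first passage time, and does not depend on $H$.

**4. Local behavior of the index process.**

4.1. DEFINITION. A time $t$ is *regular* if $G(t)>h(t)$. For $A\ge1$, we put

$$\mathscr U_A:=\{x\in\mathscr X:\|x\|\le A,\ g(x)-\eta(x(0))\ge1/A\}.$$

At the rate $m=g(x)$ it is optimal to stop at once. We force the project to run for a short time $\delta$, and consider

$$\tau_\delta(x):=\inf\{t\ge\delta:g(X_t)\le g(x)\}.$$

4.2. PROPOSITION. *For $x\in\mathscr U_A$ the limit*

$$\nu(x):=\lim_{\delta\downarrow0}\langle\eta'(x+N)K\rangle_{\tau_\delta(x)} \tag{4.1}$$

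*exists. It satisfies $c\le\nu(x)\le C$, and $\nu$ is continuous on $\mathscr U_A$ for $|\cdot|_*$. For all $\tilde x\in\mathscr X$ and all real $z$,*

$$g(\tilde x)\ge g(x)+\nu(x)z-C\int\big(|\tilde x-x-zK|+|\tilde x-x|^2\big)\,d\pi. \tag{4.2}$$

*Moreover, for all sufficiently small $\varepsilon>0$, uniformly on $\mathscr U_A$,*

$$c\varepsilon^2\le R(x;g(x)-\varepsilon)\le C\varepsilon^2. \tag{4.3}$$

The bounds (4.3) are a quantitative principle of smooth fit. They correspond to the quadratic growth of solutions of the classical obstacle problem [Caffarelli (1998)]; for smooth fit in Markovian problems, see De Angelis and Peskir (2020).

4.3. THEOREM. *Almost surely, $v(t):=\nu(X_t)$ is continuous and positive on the set of regular times, and on every compact interval $D$ of regular times, (1.1) holds for all $s,t\in D$ with a finite random constant.*

*In particular, on $D$ the index is Hölder continuous of every order below $\frac12$, and its quadratic variation along dyadic partitions is $\int_Dv(t)^2\,dt$.*

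**5. Regular times and regular levels.** A time is regular as soon as the forecast does not fall too steeply at *one* small scale.

5.1. LEMMA. *There is $\varepsilon_0>0$, and for each real $a$ there is $\delta_0(a)>0$, with the following property. If $x(0)=a$ and $x\ge a-\varepsilon_0\delta^H$ on $[0,\delta]$ for some $\delta\le\delta_0(a)$, then $g(x)>\eta(a)$.*

Switching takes place at record lows of the index, and these will turn out to form a Lebesgue null set. Regularity at almost every time is therefore not enough for our purposes; part (ii) below is the essential one.

5.2. THEOREM. (i) *Each fixed $t>0$ is almost surely regular. Hence the regular times almost surely form an open subset of $[0,\infty)$ of full Lebesgue measure.*

(ii) *For each fixed $m<G(0)$, the time $\sigma(m)$ is almost surely regular on $\{\sigma(m)<\infty\}$.*

(iii) *There is a universal $\varepsilon_*>0$ such that, if $K(u)=u^{H-1/2}$ and $|H-\frac12|<\varepsilon_*$, then almost surely every $t>0$ is regular.*

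**6. The fine structure of the optimal strategy.** Consider $d\ge2$ independent fractional projects, with data $(H_i,K_i,\eta_i,y_i)$ and with $\eta_i>0$. An *allocation strategy* is a continuous increasing process $T=(T_1,\dots,T_d)$ with nonnegative components, such that $\sum_iT_i(t)=t$ and $\{T(t)\le r\}\in\bigvee_i\mathscr F_i(r_i)$ for all $t\geq 0$ and $r\in[0,\infty)^d$. Its expected reward is

$$E\sum_{i=1}^d\int_0^\infty e^{-\alpha t}h_i(T_i(t))\,dT_i(t). \tag{6.1}$$

It is *pure* if, at almost every $t$, one of the derivatives $T_i'(t)$ equals $1$.

Set $\hat\tau(m):=\sum_i\sigma_i(m)$ and $\mathbf G(t):=\inf\{m:\hat\tau(m)\le t\}$. The *index strategy* $I$ is defined by $I_i(\hat\tau(m))=\sigma_i(m)$. Across a jump of $\hat\tau$, the projects concerned are run one at a time, in the order of their labels. This is an allocation strategy, and it maximizes (6.1) [El Karoui and Karatzas (1994), Proposition 7.3 and Theorem 8.1; see also El Karoui and Karatzas (1997)].

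All projects are in use after the time $t_0:=\inf\{t:\mathbf G(t)<\min_iG_i(0)\}$. By the continuity of the indices,

$$\min_{s\le I_i(t)}G_i(s)=\mathbf G(t),\qquad t>t_0,\quad i=1,\dots,d. \tag{6.2}$$

The *switching set* $\mathscr Z$ consists of those $t>t_0$ that have no neighborhood devoted to a single project. Let $\mathscr O$ be the open set of times $t>t_0$ such that, for every $i$, $I_i(t)$ is a regular time of project $i$.

6.1. THEOREM. *For arbitrary $H_1,\dots,H_d\in(0,1)$, the following hold.*

(i) *The optimal strategy $I$ is almost surely pure.*

(ii) *Almost surely, $\mathscr Z\cap\mathscr O$ is dense in $\mathscr Z$ and carries the measure $-d\mathbf G$ on $(t_0,\infty)$. Every open interval that meets $\mathscr Z$ meets $\mathscr Z\cap\mathscr O$ in a set of Hausdorff dimension exactly $\frac12$. If every project satisfies the condition of Theorem 5.2(iii), then $\mathscr Z\subseteq\mathscr O$.*

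(iii) *Fix $m<\min_iG_i(0)$ with $P(\hat\tau(m)<\infty)>0$, and condition on this event. Put $v_i^*:=v_i(\sigma_i(m))$ and*

$$I_i^\varepsilon(t):=\varepsilon^{-1}[I_i(\hat\tau(m)+\varepsilon t)-\sigma_i(m)].$$

*As $\varepsilon\downarrow0$, $(v^*,I^\varepsilon)$ converges in law, locally uniformly in $t$, to $(v^*,I^0)$. Here $I^0$ is the unique solution of*

$$\sum_{i=1}^dI_i^0(t)=t,\qquad v_1^*\min_{s\le I_1^0(t)}B_1(s)=\dots=v_d^*\min_{s\le I_d^0(t)}B_d(s), \tag{6.3}$$

*where $B_1,\dots,B_d$ are independent standard Brownian motions, independent of $v^*$.*

6.2. REMARK. For $d=2$ and $v_1^*=v_2^*$, (6.3) is the strategy of Section 9 in El Karoui and Karatzas (1994). In general, given $v^*$, the $I_i^0$ are the occupation times of the rays by a Walsh Brownian motion with weights proportional to $1/v_i^*$ [Bayraktar, Zhang and Zhang (2022), Theorem 2.1]. The limiting shares of effort therefore follow the multidimensional arcsine law of Barlow, Pitman and Yor (1989). The Hurst parameters, the reward functions, the discount rate and the entire past enter the limit only through these weights.

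6.3. REMARK. We have $P(\hat\tau(m)<\infty)>0$ whenever $m>\max_i\inf\eta_i$. Indeed, a drift $-\Lambda$ on $[0,1]$ lowers $X_1$ by $\Lambda$ times a positive continuous curve. By (2.6), the resulting index tends to $\inf\eta$ as $\Lambda\to\infty$, and the Cameron–Martin theorem applies. In particular, $P(t_0<\infty)>0$ if the $\eta_i$ have a common infimum.

## APPENDIX

**Proofs.**

PROOF OF LEMMA 2.2. From (2.2) and (2.3), for all $t>0$,

$$|J_tw(u)-K(t+u)w(t)|\le C[w]\int_0^ts^\gamma(s+u)^{H-3/2}ds\le C[w]t^{\gamma+1}(t+u)^{H-3/2}, \tag{A.1}$$

$$|(J_tw)'(u)|\le C|w(t)|(t+u)^{H-3/2}+C\int_0^t|w(t)-w(t-s)|(s+u)^{H-5/2}ds. \tag{A.2}$$

The right-hand side of (A.2) is at most $C[w]u^{\beta-1}$. For $t\le1$ we also have

$$|J_tw(u)|\le C[w]t^\gamma K(t+u). \tag{A.3}$$

This follows from (A.1) if $u\le1$, and from (2.3) and $|K'|\le CK$ if $u\ge1$. Since $|x(t+u)-x(u)|\le Ct(1+(t+u)^{\beta-1})$, we obtain

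$$|\tilde x(u)-x(u)|\le Ct^\gamma\big(1+(t+u)^{H-1/2}\big).$$

The first two claims follow.

For (2.4), combine these bounds with the elementary estimates

$$\int(t+u)^p\,\pi(du)\le C_p(1+t^{p+1/2})\log(2/t),\qquad\int|K(t+u)-K(u)|\,\pi(du)\le Ct^H.$$

The integral in (2.4) is then at most $C(t^{\gamma+H}+t^{2\gamma})\log(2/t)\le Ct^\theta$. □

PROOF OF LEMMA 2.3. Since $W$ is Hölder continuous of an order greater than $\gamma$, we have $S>0$, and the seminorm defining $S$ is continuous in $t$ within each block $[2^{-j},2^{1-j}]$. Summing increments over blocks gives the first claim.

By scaling, the event that $[W]\ge1$ on the $j$th block has probability at most $C4^{-j}$. It is independent of $\mathscr F(2^{-j})$. Since $2^{-j}P(\tau>2^{-j})\le CL(\tau)$,

$$P(S<\tau\wedge r)\le C\sum_{2^{-j}<r}4^{-j}P(\tau>2^{-j})\le CrL(\tau).$$

Taking $r=1$ and adding $P(\tau>1)\le CL(\tau)$ gives the second inequality in (2.6).

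On $[0,S]$ the quantity $u^2+N(u)^2$ is bounded. Moreover, $N(S+u)$ is the sum of $J_SW(u)$, which is bounded by $C(1+u)$, and a copy of $N(u)$ independent of $\mathscr F(S)$. Hence

$$E\int_0^\tau e^{-\alpha u}(u^2+N(u)^2)\,du\le CL(\tau)+CP(S<\tau)\le CL(\tau).\qquad\square$$

PROOF OF LEMMA 2.4. Monotonicity is clear. Finiteness and the Lipschitz property follow from (2.6). Deterministic times $\tau\downarrow0$ give $g(x)\ge\eta(x(0))$.

By (2.6), every average $\langle\cdot\rangle_\tau$ gives mass at least $\frac12$ to one fixed compact set of values of $(u,N(u))$. Therefore $g(x+f)>g(x)$ if $f$ is continuous and strictly positive. Adding a drift $\lambda$ to $W$ on $[0,r]$ adds $\lambda$ times such a curve to each $X_t$, $t\ge r$. So $\min_{[r,u]}G$ is strictly increasing along every line in this Cameron–Martin direction. Conditioning on the orthogonal Gaussian coordinates shows that it has no atoms. □

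PROOF OF THEOREM 3.1. Write $L=L(\tau)$ and $p(r)=P(\tau>r)$. The function $F(t):=\int_0^te^{-\alpha u}K(u)\,du$ is bounded; put $\bar F:=EF(\tau)$. Represent the optimal payoff as

$$\Pi:=\int_0^\tau e^{-\alpha u}[h(u)-m]\,du=R(x;m)+\int_0^\infty Z\,dW.$$

*Step 1: the volatility.* We claim that, almost everywhere,

$$|Z(t)|\le Q(t):=\|\eta'\|_\infty E[F(\tau)\mid\mathscr F(t)]. \tag{A.4}$$

Let $\varphi$ be a bounded, simple predictable process that vanishes after a fixed time. Let $P^\varepsilon$ be the Girsanov measure under which $W^\varepsilon:=W-\varepsilon\int_0^\cdot\varphi\,ds$ is a Brownian motion. Because $\varphi$ is simple, $W^\varepsilon$ generates the same filtration as $W$. Thus $\tau$ is admissible for the problem driven by $W^\varepsilon$, and

$$E^\varepsilon\int_0^\tau e^{-\alpha u}\Big[\eta\Big(Y(u)-\varepsilon\int_0^uK(u-s)\varphi(s)\,ds\Big)-m\Big]du\le R(x;m).$$

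Since $\int_s^\tau e^{-\alpha u}K(u-s)\,du\le F(\tau)$ for $s\le\tau$, it follows that

$$E^\varepsilon\Pi-E\Pi\le\varepsilon\|\eta'\|_\infty E^\varepsilon\Big[F(\tau)\int_0^\infty|\varphi|\,ds\Big].$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$ to obtain $E\int Z\varphi\,ds\le E\int Q|\varphi|\,ds$. Approximating the sign of $Z$ on predictable sets by simple processes gives (A.4).

*Step 2: the drift.* By Lemmas 2.2 and 2.3, there are $r_0\in(0,1]$ and $c_0>0$, depending on $A$ but not on $x$ or $m$, such that $e^{-\alpha t}[m-h(t)]\ge c_0$ for $t\le S\wedge r_0$. Fix $\lambda>0$ with $\exp(-c_0^2/4\lambda^2)=\frac12$, and let $\zeta:=\inf\{t:Q(t)>\lambda\sqrt r\}$. Doob's inequality gives $P(\zeta<\infty)\le C\bar Fr^{-1/2}$.

Consider the event $\{r<\tau\le S\wedge r_0\wedge\zeta\}$. Since $R(X_{r/2};m)\ge0=R(X_\tau;m)$, on this event

$$\int_{r/2}^\tau Z\,dW\le-c_0(\tau-r/2),\qquad\int_{r/2}^\tau Z^2\,dt\le\lambda^2r(\tau-r/2).$$

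With $k=c_0/(\lambda^2r)$, the supermartingale $\exp(-k\int_{r/2}^tZ\,dW-\frac12k^2\int_{r/2}^tZ^2\,ds)$ is then at least $\exp(c_0^2/4\lambda^2)=2$ at $t=\tau$. Conditioning on $\mathscr F(r/2)$ shows that the event has probability at most $\frac12p(r/2)$. Also $P(\tau>S\wedge r_0)\le CL$ by (2.6). Therefore

$$p(r)\le\tfrac12p(r/2)+C\bar Fr^{-1/2}+CL.$$

Iterating, and using $p\le1$, we get $p(r)\le C\bar Fr^{-1/2}+CL$ for all $r>0$.

*Step 3: closing the estimate.* For $0<\varepsilon<1$, use this bound on $(0,\varepsilon)$, and use $p(u)\le p(\varepsilon)\le C_\varepsilon L$ for $u\ge\varepsilon$. This yields

$$\bar F=\int_0^\infty e^{-\alpha u}K(u)p(u)\,du\le C\varepsilon^H\bar F+C_\varepsilon L.$$

For small $\varepsilon$ we conclude that $\bar F\le CL$, and (3.1) follows. □

The next estimate is of a classical type [cf. Uchiyama (1980)]. We include a proof of the form that we need.

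A.1. LEMMA. *Let $b(t)=Bt^\theta$ with $B>0$, let $z,\delta\ge0$, and put $\zeta:=\inf\{t\ge\delta:z+W(t)+b(t)\le0\}$. With constants depending on $B$, for $0<r\le1$,*

$$P(\zeta>r)\le C(z+\sqrt\delta)r^{-1/2},\qquad P(S<\zeta\wedge r)\le C(z+\sqrt\delta)r. \tag{A.5}$$

*If $\tau\le\zeta$ on $\{\zeta\le S\}$, then $P(\tau>r)\le C(z+\sqrt\delta)(1+r^{-1/2})$ for all $r>0$.*

PROOF. First let $\delta=0$. Optional stopping, and the positive correlation of increasing functionals of Brownian motion, give

$$z+Eb(\zeta\wedge r)=E[z+W(r)+b(r);\zeta>r]\ge E[W(r)^+;\zeta>r]\ge c\sqrt r\,P(\zeta>r).$$

So $q(r):=\sqrt rP(\zeta>r)$ satisfies $q(r)\le Cz+C\int_0^rs^{\theta-3/2}q(s)\,ds$. Since $\theta>\frac12$, Gronwall's inequality yields $q\le Cz$.

For $\delta>0$, the first bound in (A.5) is trivial if $r\le2\delta$. Otherwise, condition on $\mathscr F(\delta)$ and use the subadditivity of $b$. The first bound gives $L(\zeta\wedge1)\le C(z+\sqrt\delta)$, so the second follows from (2.6). Finally, $\{\tau>r\}\subseteq\{\zeta>r\}\cup\{S<\zeta\wedge r\}$ for $r\le1$. □

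PROOF OF PROPOSITION 4.2. *Step 1: supporting slopes.* Let $x\in\mathscr U_A$. Suppose that stopping times $\tau_n$ satisfy (3.1) with a constant that is uniform on $\mathscr U_A$, and that $\langle\eta(x+N)\rangle_{\tau_n}\to g(x)$. By Theorem 3.1, one such sequence is $\sigma(m_n)$ with $m_n\uparrow g(x)$. Let $\bar\nu$ be a limit point of $\langle\eta'(x+N)K\rangle_{\tau_n}$.

Since $\int K\,d\pi<\infty$, we have $\bar\nu\le C$. By (3.1) and (2.6), the set $\{\varepsilon\le u\le1/\varepsilon,\ |N(u)|\le1/\varepsilon\}$ has mass at least $\frac12$ under every $\langle\cdot\rangle_{\tau_n}$, for a fixed small $\varepsilon$. Hence $\bar\nu\ge c$. Taylor's formula gives

$$g(\tilde x)\ge\langle\eta(x+N)\rangle_{\tau_n}+\langle\eta'(x+N)(\tilde x-x)\rangle_{\tau_n}-C\langle|\tilde x-x|^2\rangle_{\tau_n}.$$

Passing to the limit, we obtain (4.2) with $\bar\nu$ in place of $\nu(x)$.

*Step 2: barriers.* By Lemmas 2.2–2.4, there are $r_0$ and $A'$ such that $X_t\in\mathscr U_{A'}$ for $t\le S\wedge r_0$. Apply Step 1 at $x$ with $(\tilde x,z)=(X_t,W(t))$, and at $X_t$ with $(\tilde x,z)=(x,-W(t))$. By (2.4), there are slopes $\bar\nu,\bar\nu'\in[c,C]$ with

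$$\bar\nu W(t)-Ct^\theta\le g(X_t)-g(x)\le\bar\nu'W(t)+Ct^\theta.$$

Hence there is $B$, uniform on $\mathscr U_A$, such that with $b(t)=Bt^\theta$, for $t\le S$ and $\varepsilon\ge0$,

$$W(t)>b(t)\ \Rightarrow\ g(X_t)>g(x),\qquad W(t)\le-b(t)-B\varepsilon\ \Rightarrow\ g(X_t)\le g(x)-\varepsilon. \tag{A.6}$$

For $r_0\le t\le S$ these implications are vacuous once $B$ is large. Lemma A.1 now gives

$$P(\tau_\delta(x)>u)\le C\sqrt\delta\,(1+u^{-1/2}),\qquad L(\sigma(g(x)-\varepsilon))\le C\varepsilon. \tag{A.7}$$

Let $\zeta$ be as in Lemma A.1 with $z=0$. For $\delta<r$ and $2r\le r'\le1$, put

$$E_\delta(r):=\{W>0\text{ on }[\delta,r]\},\qquad D_\delta(r,r'):=\{\zeta>r',\ W(t)\le b(t)\text{ for some }t\in[\delta,r]\}.$$

By the arcsine law, $P(E_\delta(r))$ is a constant multiple of $\arcsin\sqrt{\delta/r}$.

To estimate $D_\delta$, suppose that the first $t\ge\delta$ with $W(t)\le b(t)$ lies in $[s,2s)$, where $s=2^k\delta$. The event $\{\zeta>s\}$ has probability at most $C\sqrt{\delta/s}$. At time $t$ the path is within $2b(2s)$ of the lower barrier. By (A.5) and the strong Markov property, it then survives until $r'$ with probability at most $Cs^\theta/\sqrt{r'}$. Summing over $s\le r$,

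$$P(D_\delta(r,r'))\le C\sqrt{\delta/r'}\;r^{\theta-1/2}. \tag{A.8}$$

*Step 3: the rules $\tau_\delta$ are nearly optimal.* By (A.5), (A.6) and (A.8),

$$P(\tau_\delta>r)\ge P(E_\delta(2r))-P(D_\delta(r,2r))-P(S<\zeta\wedge2r)\ge\sqrt{\delta/r}\,(c-Cr^{\theta-1/2}).$$

Fixing a small $r$, we get $L(\tau_\delta)\ge c\sqrt\delta$ for small $\delta$. Together with (A.7), this shows that $\tau_\delta$ satisfies (3.1). After time $\delta$ the rule $\tau_\delta$ is optimal for $m=g(x)$, and $R\ge0$. Therefore

$$E\int_0^{\tau_\delta}e^{-\alpha u}[h(u)-g(x)]\,du\ge-C\delta.$$

It follows that $\langle\eta(x+N)\rangle_{\tau_\delta}\ge g(x)-C\sqrt\delta$, so Step 1 applies to these rules.

It also follows that $R(x;g(x)-\varepsilon)\ge c\varepsilon\sqrt\delta-C\delta$. Choosing $\sqrt\delta$ to be a small multiple of $\varepsilon$ gives the lower bound in (4.3). The upper bound follows from $R(x;g(x)-\varepsilon)\le\varepsilon L(\sigma(g(x)-\varepsilon))$ and (A.7).

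*Step 4: convergence and continuity.* Let $x_n,x\in\mathscr U_A$, with $|x_n-x|_*\to0$, and let $\delta_n\to0$. Fix $u>0$ and a bounded continuous $f$. We claim that

$$\delta_n^{-1/2}E[f(x_n(u)+N(u));\ \tau_{\delta_n}(x_n)>u] \tag{A.9}$$

converges.

For small $r$, put $r'=r^{\theta-1/2}$, so that $2r\le r'\le u\wedge1$. With $\delta=\delta_n<r$, compare the events

$$\{\tau_\delta(x_n)>u\}\qquad\text{and}\qquad E_\delta(r)\cap\{\tau_r(x_n)>u\}.$$

By (A.6), both are contained in $\{\zeta>S\wedge r'\}$. They coincide where $S\ge r'$ and $W>b$ on $[\delta,r]$. So their symmetric difference lies in $\{S<\zeta\wedge r'\}\cup D_\delta(r,r')$, which has probability at most $C\sqrt{\delta r'}$. Since $r'\to0$ with $r$, it suffices to prove convergence for fixed $r$, with the second event in place of the first.

Given $E_\delta(r)$ and the last zero $\ell<\delta$ before $r$, the path consists of three independent pieces: a Brownian bridge of length $\ell$, a Brownian meander of length $r-\ell$, and a Brownian motion [Revuz and Yor (1999), Chapter XII]. Couple these pieces by scaling. As $\delta\to0$, the paths converge almost surely, in the $\gamma$-Hölder norm on $[0,u]$, to a meander of length $r$ followed by a Brownian motion. By (A.1) and Lemma 2.4, both $x_n(u)+N(u)$ and $\min_{[r,u]}G-g(x_n)$ converge.

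The limit of the latter is almost surely nonzero. Indeed, given the limiting path on $[0,r/2]$, its later increments have a law that is absolutely continuous with respect to Wiener measure. Lemma 2.4 therefore applies, starting from the state at time $r/2$. Thus the indicators of $\{\tau_r(x_n)>u\}$ converge. Since $\delta^{-1/2}P(E_\delta(r))$ converges too, the claim follows. Interlacing two sequences shows that the limit in (A.9) does not depend on the choice of $(x_n,\delta_n)$.

Take $f=\eta'$ and $f=1$, and integrate against $e^{-\alpha u}K(u)\,du$ and $e^{-\alpha u}du$, respectively. The bound (A.7) justifies dominated convergence, and the second limit is positive by Step 3. Hence $\langle\eta'(x_n+N)K\rangle_{\tau_{\delta_n}(x_n)}$ has a limit that depends only on $x$. This proves (4.1) and, by a diagonal argument, the continuity of $\nu$. The bounds on $\nu$ and (4.2) come from Step 1. □

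PROOF OF THEOREM 4.3. By Lemma 2.2 and the flow property, $t\mapsto X_t$ is locally bounded for $\|\cdot\|$ and continuous for $|\cdot|_*$. So there is a finite random $A$ with $X_t\in\mathscr U_A$ for all $t\in D$, and $v$ is continuous and positive on $D$. Apply (4.2) at $X_s$ and at $X_t$, with $z=\pm[W(t)-W(s)]$, and use (2.4). This gives (1.1) for $|t-s|\le1$, and hence on all of $D$. The remaining assertions follow from the corresponding properties of $W$, because $v$ is continuous and $2\theta>1$. □

PROOF OF LEMMA 5.1. Let $\tau=\delta$ if $W(\delta/2)>0$, and $\tau=\delta/2$ otherwise. For $\delta/2\le u\le\delta$, the covariance of $N(u)$ and $W(\delta/2)$ is at least $c\delta^{H+1/2}$. Thus, for small $\delta$,

$$E\int_0^\tau e^{-\alpha u}N(u)\,du\ge2\varepsilon_0\delta^{1+H},$$

where $\varepsilon_0>0$ depends only on the lower bound in (2.2). By monotonicity and Taylor's formula,

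$$E\int_0^\tau e^{-\alpha u}[\eta(x(u)+N(u))-\eta(a)]\,du\ge\eta'(a)\varepsilon_0\delta^{1+H}-C\delta^{1+2H}.$$

This is positive for small $\delta$. □

Extend $W$ to a two-sided Brownian motion, and put $\psi(s):=s^\gamma\vee s^{1-\gamma}$. Call a pair $(T,\delta)$ *$A$-tame* if

$$|W(t)-W(t-s)|\le A\sqrt\delta\,\psi(s/\delta)\qquad\text{for all }t\in[T-\delta,T],\ s\ge0.$$

Since $\gamma>|H-\frac12|$, (A.2) then gives, for $\delta<T$ and with $C$ independent of $A$,

$$|(J_tW)'(u)|\le CA\delta^{H-\beta}u^{\beta-1},\qquad t\in[T-\delta,T],\quad0<u\le2\delta. \tag{A.10}$$

A.2. LEMMA. (a) *For fixed $T$ and $A>0$, almost surely $(T,\delta)$ is $A$-tame for arbitrarily small $\delta$.*

(b) *There are constants $\kappa>0$ and $A$, the latter depending only on $\gamma$, with the following property. Almost surely, every $T>0$ is a limit of rational times $t<T$ for which $(T,T-t)$ is $A$-tame and $|Y(T)-Y(t)|\ge\kappa(T-t)^H$.*

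PROOF. Put $\gamma'=\frac12-\gamma$ and fix $T$. For each integer $l$, let $\xi_l$ be $2^{l\gamma'}$ times the seminorm of $W$ on $[T-2^{-l},T-2^{-l-1}]$. The $\xi_l$ are independent and identically distributed. They have all exponential moments, and they are arbitrarily small with positive probability. Set

$$\Xi_k:=\sum_l2^{-\gamma'|l-k|}\xi_l.$$

For $j\ge0$, the seminorm of $W$ on $[T-2^{j-k},T]$ is at most $\sum_{l\ge k-j}2^{-l\gamma'}\xi_l\le2^{(2j-k)\gamma'}\Xi_k$. Hence $(T,2^{-k})$ is $C\Xi_k$-tame. The sequence $(\Xi_k)$ is stationary and ergodic, with essential infimum $0$. This proves (a).

For (b), write $\sum_{n<k\le2n}\Xi_k=\sum_lc_l\xi_l$, where $c_l\le C$ and $\sum_lc_l\le Cn$. The exponential of this sum has mean at most $e^{Cn}$. For a large $A_0$, the sum therefore exceeds $A_0n$ with probability at most $2^{-4n}$.

Next, for $T\ge1/n$, consider the events

$$\big\{|Y(T-2^{-k-1})-Y(T-2^{-k})|\le2\kappa2^{-kH}\big\},\qquad n<k\le2n. \tag{A.11}$$

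The $k$th event belongs to $\mathscr F(T-2^{-k-1})$. Given $\mathscr F(T-2^{-k})$, it has probability at most $C\kappa$, because the conditional variance is at least $c2^{-2kH}$. So at least $n/2$ of these events occur with probability at most $2^n(C\kappa)^{n/2}$. This is below $2^{-4n}$ for small $\kappa$.

By the Borel–Cantelli lemma, for all large $n$, every $T'\in2^{-3n}\mathbb Z\cap[1/n,n]$ has a scale $k\in(n,2n]$ at which $\Xi_k\le2A_0$ and (A.11) fails. Given any $T>0$, choose such a $T'\in[T,T+2^{-3n}]$. One of the two times $t=T'-2^{-k}$ and $t=T'-2^{-k-1}$ then satisfies $|Y(T)-Y(t)|\ge\kappa2^{-kH}$. Since $2^{-k-2}\le T-t\le2^{-k}$, the pair $(T,T-t)$ is $CA_0$-tame. □

PROOF OF THEOREM 5.2. (i) If $T>0$ and $(T,\delta)$ is $A$-tame, then (A.10) and the smoothness of $y$ near $T$ give

$$\sup_{u\le\delta}|X_T(u)-X_T(0)|\le CA\delta^H+O(\delta). \tag{A.12}$$

Take $A$ small, and apply Lemmas A.2(a) and 5.1. The second assertion follows by Fubini's theorem.

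(iii) For $|H-\frac12|\le\frac18$, use $\gamma=\frac14$ in Lemma A.2 and in (A.10); the exponent $\theta$ plays no role there. For the power kernel, $K'$ and $K''$ contain the factor $H-\frac12$. So the constant $C$ in (A.12) is at most a universal multiple of $|H-\frac12|$. The constants $A$ of Lemma A.2(b) and $\varepsilon_0$ of Lemma 5.1 can be taken independent of $H$. If $|H-\frac12|$ is small enough, Lemma 5.1 therefore applies at every $T>0$.

(ii) Write $\sigma=\sigma(m)$. Since $G(\sigma)=m$, a finite $\sigma$ can fail to be regular only if $h(\sigma)=m$. We may thus assume that $m=\eta(a)$ for some $a$. We must show that

$$\Omega_m:=\{\sigma<\infty,\ Y(\sigma)=a\}$$

is a null event. Let $q(x)$ be its probability when the initial curve is $x$.

*Claim.* For each $A,\kappa>0$ there is $c_1>0$ such that $q(x)\le1-c_1$ whenever, for some sufficiently small $\delta$,

$$|x'(u)|\le A\delta^{H-\beta}u^{\beta-1}\ \text{ on }(0,2\delta],\qquad|x(0)-a|\ge\kappa\delta^H,\qquad g\big(x(\delta+\cdot)-A\sqrt\delta\,K(\delta+\cdot)\big)\le m. \tag{A.13}$$

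To prove the claim, consider the event that $W(s)=-\Lambda s/\sqrt\delta+w(s)$ on $[0,\delta]$, with $[w]\le\varepsilon\delta^{1/2-\gamma}$, where $\varepsilon\le1$. Its probability is positive and, by scaling, independent of $\delta$. We choose constants $\Lambda,\rho_1,\rho_2,\varepsilon$, in this order, so that the event is disjoint from $\Omega_m$.

First, $\int_0^\delta K(s+u)\,ds\ge c\delta K(\delta+u)$ by (2.2). Together with (A.3), this gives $J_\delta W\le-A\sqrt\delta K(\delta+\cdot)$ if $\Lambda$ is large. By monotonicity and (A.13), $g(X_\delta)\le m$. Hence $\sigma\le\delta$.

Second, for $s\le\rho_1\delta$ we have $|Y(s)-x(0)|\le C(A+\Lambda+1)\rho_1^\beta\delta^H$. If $\rho_1$ is small, this forces $Y(s)\ne a$.

Third, let $\rho_1\delta\le s\le\delta$ and $u\le\rho_2\delta$, with $\rho_2\le1$. Estimating separately the contributions of $x$, of the drift and of $w$, we find

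$$|X_s(u)-X_s(0)|\le C\big[A\rho_1^{\beta-1}\rho_2+\Lambda(\rho_2+\rho_2^{H+1/2})+\varepsilon\big]\delta^H.$$

Since $H<1$, we can choose $\rho_2$, and then $\varepsilon$, so that this is at most $\varepsilon_0(\rho_2\delta)^H$. If $Y(s)=a$, Lemma 5.1 then gives $G(s)>m$, so $s\ne\sigma$. Thus $Y(\sigma)\ne a$ in all cases, and the claim is proved.

Now consider a path in $\Omega_m$, and put $T=\sigma>0$. Lemma A.2(b) supplies rational times $t\uparrow T$. For these, $x=X_t$ eventually satisfies (A.13) with $\delta=T-t$ and a larger deterministic $A$. The first condition follows from (A.10) and the boundedness of $y'$ near $T$. The second holds because $Y(T)=a$. For the third, the flow property and (A.3) give

$$X_T\ge X_t(\delta+\cdot)-A\sqrt\delta\,K(\delta+\cdot),$$

while $g(X_T)=m$.

By the Markov property, $P(\Omega_m\mid\mathscr F(t))=q(X_t)\le1-c_1$ along these rational times. But martingales of a Brownian filtration are continuous, and $\Omega_m\in\mathscr F(\sigma)$. So $P(\Omega_m\mid\mathscr F(t))\to1$ as $t\uparrow\sigma$, almost surely on $\Omega_m$. Hence $P(\Omega_m)=0$. □

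PROOF OF THEOREM 6.1. *Record sets.* Let $\mathscr Z_i:=\{t:G_i(t)=\min_{s\le t}G_i(s)\}$. We show first that $\mathscr Z_i\cap D$ has upper box dimension at most $\frac12$, for every compact interval $D\subset(0,\infty)$ of regular times.

Apply (1.1) on a slightly larger interval. There are random $r>0$ and $B<\infty$ such that every $t\in\mathscr Z_i\cap D$ satisfies $W_i(t-s)-W_i(t)\ge-Bs^\theta$ for $0\le s\le2r$. Suppose that a dyadic interval $[t',t'+\delta]$, with $\delta\le r$, contains such a point. By the Hölder continuity of $W_i$, and after enlarging $B$,

$$B\delta^\gamma+W_i(t'-s)-W_i(t')+Bs^\theta>0,\qquad0\le s\le r.$$

For deterministic $B$ and $r$, this event has probability at most $C\delta^\gamma$, by Lemma A.1 applied to the reversed Brownian motion. So the expected number of such dyadic intervals in a bounded set is $O(\delta^{\gamma-1})$. Markov's inequality, the Borel–Cantelli lemma and a countable union over $B$ and $r$ bound the dimension by $1-\gamma$. Now let $\gamma\uparrow\frac12$.

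(i) By this bound and Theorem 5.2(i), each $\mathscr Z_i$ is Lebesgue null. Hence

$$\sum_i\int1_{\mathscr Z_i}(I_i(t))\,dI_i(t)=0.$$

Each interval of the complement of $\mathscr Z_i$ lies within a jump of $\sigma_i$, and $I$ traverses it with project $i$ alone. Since $\sum_idI_i=dt$, the strategy is pure.

(ii) By Lemma 2.4, $\sigma_i$ almost surely has no jump at a fixed level $m<G_i(0)$. By independence, no two of the $\sigma_i$ jump at a common level below $\min_iG_i(0)$. So only one project moves on an interval in $(t_0,\infty)$ where $\mathbf G$ is constant. By (6.2), all of them move on an interval where it is not. Therefore $\mathscr Z$ is the support of $-d\mathbf G$ in $(t_0,\infty)$, and $I_i(\mathscr Z)\subseteq\mathscr Z_i$.

The measure $-d\mathbf G$ is the image of Lebesgue measure on the levels under $\hat\tau$. By Theorem 5.2(ii) and Fubini's theorem, it is carried by $\mathscr O$. In particular, $\mathscr Z\cap\mathscr O$ is dense in $\mathscr Z$.

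Let $D\subset\mathscr O$ be a compact interval whose interior meets $\mathscr Z$. Each $I_i$ is Lipschitz, so by (6.2) and Theorem 4.3, $\mathbf G$ is Hölder continuous on $D$ of every order below $\frac12$. It maps $\mathscr Z\cap D$ onto a nondegenerate interval. Hence $\dim(\mathscr Z\cap D)\ge\frac12$.

Conversely, cover each $\mathscr Z_i\cap I_i(D)$ by $n_i$ disjoint dyadic intervals of length $\delta$. Because $I$ is increasing, $I(\mathscr Z\cap D)$ meets at most $\sum_in_i$ of the product boxes. The times at which $I$ lies in one box form a set of diameter at most $d\delta$. Hence $\dim(\mathscr Z\cap D)\le\frac12$. Countably many compact intervals cover $\mathscr O$, which completes the dimension statement. The last assertion follows from Theorem 5.2(iii).

(iii) The processes $B_i^\varepsilon(s):=\varepsilon^{-1/2}[W_i(\sigma_i(m)+\varepsilon s)-W_i(\sigma_i(m))]$ are independent Brownian motions, independent of $v^*$. By Theorems 5.2(ii) and 4.3,

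$$\varepsilon^{-1/2}[G_i(\sigma_i(m)+\varepsilon s)-m]-v_i^*B_i^\varepsilon(s)\longrightarrow0$$

in probability, locally uniformly in $s$. The $I_i^\varepsilon$ are $1$-Lipschitz, so the laws of $(v^*,B^\varepsilon,I^\varepsilon)$ are tight. By (6.2), every limit satisfies (6.3).

Finally, suppose that two solutions of (6.3) differ at some time. Then one of them is larger in some coordinate $i$ and smaller in another coordinate $j$. By monotonicity they have the same common minimum. The running minima of $v_i^*B_i$ and $v_j^*B_j$ are then both flat at that level. By independence, this has probability zero. The solution is therefore unique, and the convergence follows. □

## REFERENCES

BANK, P. and KÜCHLER, C. (2007). On Gittins' index theorem in continuous time. *Stochastic Process. Appl.* **117** 1357–1371.

BARLOW, M., PITMAN, J. and YOR, M. (1989). Une extension multidimensionnelle de la loi de l'arc sinus. *Séminaire de Probabilités XXIII. Lecture Notes in Math.* **1372** 294–314. Springer, Berlin.

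BAYER, C., HAGER, P., RIEDEL, S. and SCHOENMAKERS, J. (2023). Optimal stopping with signatures. *Ann. Appl. Probab.* **33** 238–273.

BAYRAKTAR, E., ZHANG, J. and ZHANG, X. (2022). Walsh diffusions as time changed multi-parameter processes. arXiv:2204.07101.

BECKER, S., CHERIDITO, P. and JENTZEN, A. (2019). Deep optimal stopping. *J. Mach. Learn. Res.* **20**, paper 74.

BENIGNI, L., COSCO, C., SHAPIRA, A. and WIESE, K. J. (2018). Hausdorff dimension of the record set of a fractional Brownian motion. *Electron. Commun. Probab.* **23**.

BISMUT, J. M. (1981). Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete* **56** 469–505.

CAFFARELLI, L. A. (1998). The obstacle problem revisited. *J. Fourier Anal. Appl.* **4** 383–402.

DE ANGELIS, T. and PESKIR, G. (2020). Global $C^1$ regularity of the value function in optimal stopping problems. *Ann. Appl. Probab.* **30** 1007–1031.

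DVORETZKY, A. (1963). On the oscillation of the Brownian motion process. *Israel J. Math.* **1** 212–214.

EL KAROUI, N. and KARATZAS, I. (1994). Dynamic allocation problems in continuous time. *Ann. Appl. Probab.* **4** 255–286.

EL KAROUI, N. and KARATZAS, I. (1997). Synchronization and optimality for multi-armed bandit problems in continuous time. *Comput. Appl. Math.* **16** 117–151.

GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani, ed.) 241–266. North-Holland, Amsterdam.

KARATZAS, I. (1984). Gittins indices in the dynamic allocation problem for diffusion processes. *Ann. Probab.* **12** 173–192.

KASPI, H. and MANDELBAUM, A. (1995). Lévy bandits: Multi-armed bandits driven by Lévy processes. *Ann. Appl. Probab.* **5** 541–565.

KASPI, H. and MANDELBAUM, A. (1998). Multi-armed bandits in discrete and continuous time. *Ann. Appl. Probab.* **8** 1270–1290.

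MANDELBAUM, A. (1987). Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.* **15** 1527–1556.

REVUZ, D. and YOR, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, Berlin.

UCHIYAMA, K. (1980). Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete* **54** 75–116.

VIENS, F. and ZHANG, J. (2019). A martingale approach for fractional Brownian motions and related path dependent PDEs. *Ann. Appl. Probab.* **29** 3489–3540.

WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.
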